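\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{cond}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{The Dynamic Range of the Statistical Robust Chinese Remainder Theorem for Multiple Numbers: An All-or-Nothing Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the statistical robust Chinese Remainder Theorem (RCRT) of Du, Wang and Xiao, $N$ numbers drawn uniformly from $[0,D)$ are to be recovered from $L$ unordered sets of residues with Gaussian noise. How large $D$ may be, given the moduli $m_l$ and the noise levels $\sigma_l$, was left open. We answer this question for fixed $L$ and $N\to\infty$. The critical range is
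\[
D^*=\bar\sigma\Big(\frac1N\sqrt{\frac{e}{2\pi}}\Big)^{L-1}\prod_{l=1}^L\frac{m_l}{\sigma_l},\qquad \bar\sigma^{-2}=\sum_{l=1}^L\sigma_l^{-2}.
\]
For every $L\ge2$, a polynomial-time algorithm recovers almost all the numbers when $D/D^*\to0$, and no estimator recovers a positive fraction when $D/D^*\to\infty$. For $L\ge8$ and moduli exceeding a fixed power of $N$, the constant is correct up to an error exponentially small in $L$. With $\delta=2(e/8)^{(L-1)/2}$, every number is recovered below $e^{-\delta}D^*$, while at $\rho D^*$ with $\rho>1$ the recoverable fraction is at most $\sqrt{\delta/(\delta+\log\rho)}$. The moduli are deterministic. Besides size conditions, they need only satisfy a separation condition for the single-number problem.
\end{abstract}

\section{Introduction}

\noindent An undersampled sinusoid reveals its frequency only modulo the sampling rate, and a phase measurement reveals a distance only modulo the wavelength. The usual remedy is to measure with several moduli $m_l=\Gamma M_l$, $l=1,\dots,L$, where the integers $M_l$ are pairwise co-prime. Put $M=\prod_lM_l$. The Chinese Remainder Theorem (CRT) then identifies one number in a range of length $\Gamma M$. With $N$ numbers there are two obstacles. A sampler does not say which residue belongs to which number, and every residue is noisy.

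\begin{itemize}
\item \textbf{Ambiguity:} Without noise, any $N$ integers in a range of about $M^{1/N}$ are determined by their residue sets \cite{xia,liao}. The largest such range is known exactly for $N=2$ \cite{two}, where it is of order $\sqrt M$ if the moduli can be split evenly.
\item \textbf{Error:} For one number, errors below $\Gamma/4$ are tolerated \cite{closed}, and the maximum likelihood estimate has a fast algorithm \cite{mle}. The exact tradeoff between range and bounded errors is given in \cite{guo}. For $N$ numbers, the error bound $\Gamma/(4N)$ of \cite{tsp18} was raised to $\Gamma/4$ in \cite{found}. In both cases the range is about $\Gamma M^{1/N}$.
\end{itemize}

These guarantees cover the worst configuration of numbers, and they use a number of moduli proportional to $N$. Du, Wang and Xiao \cite{source}, see also \cite{journal}, proposed instead to treat the numbers as random and to infer the correspondence. They gave two clustering algorithms aimed at the full range $D=\Gamma M$ and evaluated them by simulation. They left open the tradeoff among $N$, $L$, the redundancy and the noise. To our knowledge, no threshold has been proved for their model.

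The problem is a planted matching problem on an $L$-partite hypergraph. Such problems have been studied with independent edges \cite{adom,villani} and with several Gaussian views of a point cloud \cite{wee,wanghu}. Our overall plan is the standard one there and is used, for example, in \cite{villani}: count competing matchings for recovery, and change measure for the converse. Those results do not cover the present model, because all $N^L$ groupings of residues are arithmetic functions of the same $N$ numbers. Random frequencies are recovered from a constant number of co-prime samplers in \cite{ffast}, but with the help of complex amplitudes that are unavailable here.

We prove the following, with $D^*$ and $\delta$ as in the abstract.

\begin{itemize}
\item For every $L\ge2$, the threshold has order $D^*$, and this order is attained in polynomial time (Theorems \ref{t1} and \ref{t3}(a)). Apart from its effect on $\bar\sigma$, each additional sampler multiplies the range by $\sqrt{e/2\pi}\,m_l/(N\sigma_l)$. The common factor $\Gamma$ does not appear.
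\item For $L\ge8$ and $M_l\ge N^{12}$, the threshold for perfect reconstruction lies between $e^{-\delta}D^*$ and $D^*$ (Theorems \ref{t2} and \ref{t3}(b)). This is the main result. For instance, with $L=20$ and $N$ large, every number is recovered at $0.9999D^*$, whereas no estimator recovers $3\%$ of them at $1.1D^*$.
\item At the full range $D=\Gamma M$, almost all numbers can be recovered if $N\sigma_l/\Gamma\to0$, and almost none if $N\sigma_l/\Gamma\to\infty$ (Corollary \ref{c1}).
\end{itemize}

The main new step is the treatment of the dependence. A Fourier expansion replaces the range $D$ by the much smaller dual range $\Gamma M/D$. An encoding argument in the dual problem then shows that, on average over groupings, the dependence costs only a subexponential factor.

Part II sets up the model and the assumptions. Parts III and IV analyze two algorithms, the first testing groupings one at a time and the second clustering all residues jointly. Part V proves the converse, and Part VI lists what remains open.

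\section{Background}

\noindent The numbers $Y_1,\dots,Y_N$ are independent and uniform on $[0,D)$, where $D/\Gamma$ is an integer not exceeding $M$. The errors $\Delta_{il}\sim\mathcal N(0,\sigma_l^2)$ are independent of each other and of the numbers. Sampler $l$ reports the residues of $Y_i+\Delta_{il}$ modulo $m_l$ in an independent, uniformly random order.

We fix $L\ge2$ and let $N\to\infty$. All other parameters may depend on $N$. By rescaling, \emph{we take $\Gamma=1$ from now on}. We write $d=L-1$ and $h=\log N$, with natural logarithms, and ``whp'' means with probability tending to one.

\begin{cond}\label{a1}
All $\sigma_l$ are within constant factors of some $\sigma=O(1)$, and $q=\min\{D,M_1,\dots,M_L\}$ satisfies $q/(Nh)\to\infty$.
\end{cond}

This assumption is in force throughout. Implied constants may depend on $L$ and on the constants in it.

We use the two performance measures of \cite{source}. An estimator outputs $N$ reals. Its \emph{score} is the size of a largest matching between estimates and numbers in which matched values differ by at most $h$. The \emph{average success rate} is the expected score divided by $N$, and reconstruction is \emph{perfect} if the score is $N$. The generous tolerance only strengthens the converse. Our algorithms return $Y_i$ plus the weighted mean of its own errors, which has variance $\bar\sigma^2$.

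For $z\in\R^L$, define its value $\bar z$ and its energy $Q(z)$, together with a constant $V$, by
\[
\bar z=\bar\sigma^2\sum_l\frac{z_l}{\sigma_l^2},\qquad Q(z)=\sum_l\frac{(z_l-\bar z)^2}{2\sigma_l^2},\qquad V=\frac{(2\pi)^{d/2}}{\bar\sigma}\prod_l\sigma_l .
\]
The function $\sqrt Q$ is a seminorm that vanishes on constant vectors. If $\varphi_l$ is the density of $\mathcal N(0,\sigma_l^2)$, completing the square gives
\begin{equation}\label{square}
\int_\R\prod_l\varphi_l(z_l-y)\,dy=e^{-Q(z)}/V .
\end{equation}
We measure redundancy by
\begin{equation}\label{red}
T=\frac MD,\qquad T^*=\frac M{D^*}=V\Big(\frac N{\sqrt e}\Big)^d,\qquad \rho=\frac D{D^*}=\frac{T^*}T=\Theta\Big(\frac{(N\sigma)^d}{T}\Big).
\end{equation}

\begin{df}
A \emph{candidate} is a vector $z\in\R^L$ such that, for each $l$, $z_l\equiv Y_{i_l}+\Delta_{i_ll}\pmod{M_l}$ for some index $i_l$. These indices, which are almost surely unique, are its \emph{sources}. It is \emph{pure} if all its sources coincide and \emph{mixed} otherwise. It is \emph{admissible} if $Q(z)\le2h$ and $\bar z\in[-h,D+h]$. A \emph{cover} is a set of $N$ candidates that uses each observed residue once. The energy of a set of candidates is the sum of their energies.
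\end{df}

The \emph{true} candidates $z^i=(Y_i+\Delta_{il})_l$ form the true cover $\C_0$. Put $Q_i=Q(z^i)$. Then $2Q_i\sim\chi^2_d$, so
\begin{equation}\label{mgf}
\E e^{\theta Q_i}=(1-\theta)^{-d/2},\qquad\theta<1 .
\end{equation}
Whp all $Q_i\le2h$ and all $|\Delta_{il}|\le h$, so that all true candidates are admissible.

Even with a known correspondence, the moduli must be able to resolve a single number. The next condition ensures this.

\begin{cond}\label{a2}
Every nonconstant $v\in M_1\Z\times\dots\times M_L\Z$ with $|\bar v|\le2D$ has $Q(v)>8h$.
\end{cond}

\begin{lm}\label{l1}
(a) Under Assumption \ref{a2}, whp every admissible pure candidate is true.

(b) Assumption \ref{a2} holds for all moduli if $\max_l\sigma_l\le1/(6\sqrt h)$.

(c) Let $c$ be a constant and $N\le P\le N^{O(1)}$. For all but an $o(1)$ fraction of the pairwise co-prime tuples in $[P,2P]^L$, Assumption \ref{a2} holds for every $D\le cD^*$.
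\end{lm}

\begin{proof}
(a) A pure candidate has the form $z^i+v$ with $v\in\prod_lM_l\Z$. If it and $z^i$ are admissible, then $Q(v)\le8h$ and $|\bar v|\le2D$. Hence $v$ is constant, and its entries equal a multiple of $M\ge D$. If $v\ne0$, then $Y_i$ is within $2h$ of $0$ or $D$. The probability that some $Y_i$ is so placed is $O(Nh/D)=o(1)$.

(b) Two entries of $v$ differ by at least $1$, so $Q(v)\ge1/(4\max_l\sigma_l^2)\ge9h$.

(c) By (b) we may assume $\sigma=N^{-o(1)}$, so that $cD^*\le P^LN^{-d+o(1)}$. A violating $v$ has all entries within $h$ of $\bar v$. It has no zero entry, since otherwise all $|v_l|\le2h<P$ and $v=0$. There are at most $P^LN^{-d+o(1)}$ such integer vectors. By the divisor bound, each lies in $\prod_lM_l\Z$ for at most $N^{o(1)}$ tuples. Tuples of distinct primes alone number $P^LN^{-o(1)}$.
\end{proof}

Following \cite{source}, write $Y_i=k_i+\mu_i$, where $k_i$ is the quotient and $\mu_i\in[0,1)$ is the common residue. Put $x_{il}=\mu_i+\Delta_{il}$. The array $x$ determines the $Q_i$. It is independent of the $k_i$, which are uniform on $\{0,\dots,D-1\}$.

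A \emph{shape} is a pair $(\mathbf i,w)\in\{1,\dots,N\}^L\times\R^L$ with $w_1\in[0,1)$, $w_l-x_{i_ll}\in\Z$ for all $l$, and $Q(w)\le2h$. Shapes depend only on $x$, and each $\mathbf i$ has at most $h^{O(1)}$ of them. Every admissible candidate equals $k(1,\dots,1)+w$ for a shape $(\mathbf i,w)$ and an integer $k$ satisfying
\begin{equation}\label{cong}
k\in I:=[-3h,D+3h],\qquad k\equiv k_{i_l}+x_{i_ll}-w_l\pmod{M_l}\quad(1\le l\le L).
\end{equation}
We let $\omega(\mathbf i)$ be the sum of $e^{-Q(w)}$ over all shapes $(\mathbf i,w)$. Table I collects the notation.

\begin{table}[h]
\caption{List of Notations}
\centering
\begin{tabular}{ll}
\hline
Notation & Meaning\\
\hline
$d,\ h$ & $L-1$ and $\log N$\\
$T,\ \rho$ & Redundancy $M/D$ and relative range $D/D^*$\\
$\bar z,\ Q(z)$ & Value and energy of a candidate\\
$z^i,\ Q_i,\ \C_0$ & True candidates, their energies, and the true cover\\
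$k_i,\ x_{il}$ & Quotient of $Y_i$ and its noisy common residue\\
$\omega(\mathbf i)$ & Total weight of the shapes with sources $\mathbf i$\\
$\delta$ & Window width $2(e/8)^{d/2}$\\
\hline
\end{tabular}
\end{table}

\section{Algorithm One: Testing Candidates Separately}

\noindent In this section we show that mixed candidates of low energy are rare when $\rho$ is small. Counting spurious CRT solutions one at a time is a familiar idea; see, e.g., \cite{bn}.

\begin{lm}\label{l2}
Fix $x$ and a shape with $p$ distinct sources. The expected number of integers $k$ satisfying \eqref{cong} is $O(T^{-1}+q^{1-p})$.
\end{lm}

\begin{proof}
Group the moduli by source, and let $P_1,\dots,P_p$ be the products of the groups. There are at most $2D$ integers in $I$. Each satisfies the congruences with probability at most $\prod_g(1/P_g+1/D)$. If all $P_g\le D$, this product is at most $2^p/M$. Otherwise one factor is at most $2/D$ and the others are at most $2/q$.
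\end{proof}

Let $\Sigma_{\rm pure}$ and $\Sigma_{\rm mix}$ be the sums of $e^{-Q(z)}$ over the admissible pure and mixed candidates.

\begin{lm}\label{l3}
$\E\Sigma_{\rm pure}=O(N)$ and $\E\Sigma_{\rm mix}=O\big(N(\rho+\rho^{1/d})\big)+o(N)$.
\end{lm}

\begin{proof}
Let $\phi_l(y)=\sum_{j\in\Z}\varphi_l(y+j)$ be the wrapped Gaussian density, which is $O(1/\sigma)$. By \eqref{square},
\[
\omega(\mathbf i)\le V\int_0^1\prod_l\phi_l(x_{i_ll}-y)\,dy .
\]
Suppose $\mathbf i$ has $p$ distinct entries. Keep one factor for each source and bound the rest by $O(1/\sigma)$. The factors kept are independent with mean one, so $\E\omega(\mathbf i)=O(V\sigma^{p-L})=O(\sigma^{p-1})$. By Lemma \ref{l2}, the expected contribution of the candidates with $p$ sources is
\[
O\big(N(N\sigma)^{p-1}/T\big)+O\big(N(N\sigma/q)^{p-1}\big).
\]
For $p=1$ this is $O(N)$. For $p\ge2$ the second term is $o(N)$, and the first is $O(N\rho^{(p-1)/d})$ by \eqref{red}, since $T\ge1$.
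\end{proof}

\begin{thm}\label{t1}
Suppose Assumptions \ref{a1} and \ref{a2} hold and $D/D^*\to0$. Then the values of the $N$ admissible candidates of least energy have average success rate tending to one.
\end{thm}

\begin{proof}
Fix $\epsilon>0$ and choose a constant $c$ with $\Pr(Q_i>c)<\epsilon$. Whp at least $(1-\epsilon)N$ true candidates have energy at most $c$. By Lemma \ref{l1}(a), Lemma \ref{l3} and Markov's inequality, whp only $o(N)$ other admissible candidates do. Either the output includes all of these true candidates, or every output candidate has energy at most $c$. In both cases it includes at least $(1-\epsilon)N-o(N)$ true candidates.
\end{proof}

Algorithm 1 computes this estimate with $N^L(\log N)^{O(1)}$ applications of the ordinary CRT.

\begin{algorithm}[h]
\caption{Least-Energy Candidates}
\textbf{Input:} The moduli, the noise levels, $D$ and the residue sets.

1. For each choice of residues $R_1,\dots,R_L$, one per sampler, list all $w$ with $w_1\in[0,1)$, $w_l-R_l\in\Z$ and $Q(w)\le2h$.

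2. Solve $k\equiv R_l-w_l\pmod{M_l}$ by CRT, and keep the admissible candidates $k(1,\dots,1)+w$.

\textbf{Output:} The values of the $N$ candidates of least energy.
\end{algorithm}

\section{Algorithm Two: Joint Clustering up to the Critical Range}

\noindent Algorithm 1 ignores the fact that each residue is used exactly once. We now study the cover of least energy, under a stronger hypothesis.

\begin{cond}\label{a3}
$L\ge8$, $M_l\ge N^{12}$ for all $l$, $D\ge N^3$, and $\sigma\ge N^{-o(1)}$.
\end{cond}

This includes every fixed signal-to-noise ratio. Throughout this section we assume Assumption \ref{a3} and $\rho=O(1)$, so that $T\ge N^{d-o(1)}$. Call a candidate \emph{spread} if it has at least $L-1$ distinct sources.

\begin{lm}\label{l4}
Whp every admissible mixed candidate is spread. If $T\ge N^{L+1/2}$, then whp there is no admissible mixed candidate.
\end{lm}

\begin{proof}
By Lemma \ref{l2}, the expected number with $p\ge2$ sources is at most $N^{p+o(1)}(T^{-1}+N^{3-3p})$. This tends to zero for $p\le L-2$, and for all $p\le L$ if $T\ge N^{L+1/2}$.
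\end{proof}

In Lemmas \ref{l5}--\ref{l8} we may therefore also assume $T\le N^{L+1/2}$.

\begin{df}
Let $A\subseteq\{1,\dots,N\}$ have size $n\ge1$. A \emph{regrouping} of $A$ is a set $\F$ of $n$ admissible spread candidates that uses each residue of each $Y_i$, $i\in A$, once. With $Q(A)=\sum_{i\in A}Q_i$, put
\[
X_n=\sum_{|A|=n}\ \sum_{\F\text{ a regrouping of }A}e^{Q(A)-Q(\F)} .
\]
\end{df}

Our goal is to bound $\E[X_n\mid x]$. Below, $e^{o(n)}$ means $e^{\epsilon_Nn}$, where $\epsilon_N\to0$ does not depend on $n$, $A$ or $x$.

Number the members of a regrouping $1,\dots,n$, and let $\pi_l(j)$ be the $l$th source of member $j$. Each $\pi_l$ is a bijection onto $A$. These bijections define a bipartite multigraph $G$ with left vertices $A$ and right vertices $1,\dots,n$, in which an edge of colour $l$ joins $j$ to $\pi_l(j)$. Since the members are spread, no two vertices are joined by more than two edges. We call such a graph \emph{thin}.

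Let $H=\lceil Th\rceil$. A \emph{labelling} gives each of the $2n$ vertices an integer in $[-H,H]$. It is \emph{compatible} with $G$ if the two labels on every edge of colour $l$ are congruent modulo $M_l$. Let $Z(G)$ be the number of compatible labellings. The next lemma passes to the dual problem, as the MacWilliams identity does for linear codes.

\begin{lm}\label{l5}
Fix $x$ and $G$, and for each right vertex $j$ fix a shape with sources $(\pi_l(j))_l$. The probability that \eqref{cong} is solvable for all $n$ shapes is at most $e^{o(n)}T^{-n}Z(G)$.
\end{lm}

\begin{proof}
We use Selberg's majorant \cite[Ch.~1]{mont}. For every arc $J\subset\R/\Z$ and integer $H\ge1$, there is a real trigonometric polynomial $S\ge\mathbf 1_J$ of degree at most $H$ with $\hat S(0)=|J|+1/(H+1)$. Take $J=I/M$. Since $S\ge0$, we have $|\hat S(t)|\le\hat S(0)=(1+o(1))/T$.

Let $E_l$ be congruent to $1$ modulo $M_l$ and to $0$ modulo the other moduli. The solution of the congruences for shape $j$ is $k'_j\equiv c_j+\sum_lE_lk_{\pi_l(j)}\pmod M$, with $c_j$ a fixed integer. Each value of $k_i$ has probability $T/M$ and lies in $I$. Hence the probability in question is at most
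\[
T^n\,\E\prod_{i\in A}S(k_i/M)\prod_{j=1}^nS(k'_j/M),
\]
where the $k_i$ are now independent and uniform modulo $M$. Expand the product, using frequency $t_i$ at left vertex $i$ and $-t'_j$ at right vertex $j$. A term has mean zero unless $t_i\equiv\sum_lE_lt'_{\pi_l^{-1}(i)}\pmod M$ for every $i$. This condition says exactly that $(t,t')$ is compatible with $G$. Each of the $Z(G)$ remaining terms has absolute value at most $\hat S(0)^{2n}$.
\end{proof}

To keep track of the common residues, cut the circle $\R/\Z$ into $B=\lceil h/\sigma\rceil=N^{o(1)}$ equal \emph{bins}, starting at $0$. Let $b_l(i)$ be the bin of $x_{il}$, and let $n_{lb}$ be the number of $i\in A$ with $b_l(i)=b$. A right vertex $j$ receives the bins $b_l(j)=b_l(\pi_l(j))$. Once the bins of all vertices are prescribed, there are at most $\prod_{l,b}n_{lb}!$ graphs. The following lemma is the main step. It shows that, for large $n$, weighting the thin ones by $Z(G)$ hardly increases this count.

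\begin{lm}\label{l6}
Fix $x$ and $A$, and prescribe the bins of the right vertices. Summing over the thin graphs with these bins,
\[
\sum_GZ(G)\le e^{o(n)}\prod_{l,b}\Big(\sqrt{n_{lb}/e}+u\Big)^{2n_{lb}},
\]
where $u$ does not depend on $x$, $A$ or the bins, and $u^{2L}\le N^{o(1)}n^{L/3}T^{2/3}$.
\end{lm}

\begin{proof}
Let $s=\lfloor L/6\rfloor$. Any $s$ moduli have product at least $N^{12s}\ge N^{L+1}>2H$. So a label is determined by its residues in any $s$ colours. Let $\mathcal T$ be the set of labellings compatible with at least one graph in the sum. We exchange the order of summation and encode each $t\in\mathcal T$.

\emph{Step 1: weights.} For $t\in\mathcal T$, the \emph{cell} $(l,b,r)$ consists of the vertices $v$ with $b_l(v)=b$ and $t_v\equiv r\pmod{M_l}$. A cell has equally many left and right vertices, and we call this number $\nu$ its size. At most $\prod_{\rm cells}\nu!$ graphs are compatible with $t$.

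Call a cell \emph{big} if $\nu\ge h^2$. We use $\nu!\le eN(\nu/e)^\nu$ for big cells and $\nu!\le h^{2\nu}$ for the others. Each vertex lies in $L$ cells. Define its \emph{weight} as the product of $\sqrt{\nu/e}$ over its big cells and of $h$ over its other cells. A cell has $2\nu$ vertices, so
\[
\prod_{\rm cells}\nu!\le(eN)^{\#\text{big cells}}\prod_v\text{weight}(v).
\]

We first record the list of big cells with their sizes. It has at most $Ln/h^2$ entries, each with $N^{O(1)}$ possible values. Hence the sum of $(eN)^{\#\text{big cells}}$ over all lists is $e^{O(n/h)}=e^{o(n)}$. From now on, fix a list that occurs. Call a vertex \emph{heavy} if it lies in at least $2s$ big cells, and \emph{light} otherwise.

\emph{Step 2: heavy vertices.} For a heavy vertex $v$ we record its label. Consider the labels $\tau$ for which the big cells of $v$ have a given set $J$ of colours, where $|J|\ge2s$. For $l\in J$, let $a_l(\tau)$ be the size of that cell divided by $n_{l,b_l(v)}$. It depends only on $\tau$ modulo $M_l$, and its sum over these residues is at most one. The inequality of arithmetic and geometric means, used as in Finner's inequality \cite{finner}, gives
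\[
\sum_\tau\prod_{l\in J}a_l(\tau)^{1/2}\le\sum_\tau\prod_{l\in J}a_l(\tau)^{s/|J|}
\le\binom{|J|}{s}^{-1}\sum_{J'\subseteq J,\ |J'|=s}\ \sum_\tau\prod_{l\in J'}a_l(\tau)\le1 .
\]
The last step holds because $s$ residues determine $\tau$. Summing over $J$, the total weight of the labels that make $v$ heavy is at most
\begin{equation}\label{heavy}
\prod_l\Big(\sqrt{n_{l,b_l(v)}/e}+h\Big).
\end{equation}

\emph{Step 3: light vertices.} Choose one graph in the sum that is compatible with $t$. It is thin, so every vertex has at least $L/2\ge3s$ distinct neighbours. We use the random ordering argument for contagious sets \cite{reich}. In a uniformly random order of the vertices, a vertex has fewer than $s$ earlier neighbours with probability at most $s/(3s+1)$. Fix an order in which at most a third of the light vertices have this property, and call those light vertices \emph{seeds}.

For a seed we record its label. There are $2H+1$ choices, and its weight is at most $h^Ln^s$.

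For any other light vertex $v$ we record $s$ \emph{references} in distinct colours, each of which fixes one residue of $t_v$. We first refer to the $s$ largest big cells of $v$, or to all its big cells if there are fewer than $s$. Each remaining reference names an unused colour $l$ and an earlier neighbour joined to $v$ in colour $l$. There are enough of these, because distinct neighbours are joined to $v$ in distinct colours.

Give a cell reference the mass $\nu$ and a neighbour reference the mass $1$. As $v$ has fewer than $2s$ big cells, each unreferenced one can be paired with a different referenced one that is at least as large. So the weight of $v$ is at most $h^L$ times the product of the masses of its references. All possible cell references have total mass at most $Ln$, and there are at most $2Ln$ possible neighbour references. Our bound on the weight of $v$ therefore sums to at most $h^L(3Ln)^s$ over its possible records.

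\emph{Step 4: summation.} Finally, we record the type of each vertex: heavy, seed or other. The complete record determines $t$, by induction along the chosen order, although the order itself is not recorded. For fixed types, the sum over records is at most the product of the bounds in Steps 2 and 3. At most a third of the light vertices are seeds, so we may charge each light vertex
\[
W=h^L(3Ln)^s(2H+1)^{1/3}.
\]
After summing over types, each vertex contributes at most \eqref{heavy} plus $2W$. This is at most $\prod_l(\sqrt{n_{l,b_l(v)}/e}+u)$ with $u=h+(2W)^{1/L}$. Exactly $2n_{lb}$ vertices have $b_l(v)=b$, and $2s\le L/3$. The lemma follows.
\end{proof}

A competing cover is free to regroup the noisiest numbers, or those whose common residues are close together. The next lemma bounds the gain from both choices. Put $\xi_i=Q_i-d/2$ and $\xi(A)=\sum_{i\in A}\xi_i$.

\begin{lm}\label{l7}
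Whp $x$ is \emph{regular}, meaning that $\sum_ie^{Q_i}\le Nh^L$ and that, uniformly over $l$, $b$ and $r\ge1$,
\begin{equation}\label{reg}
\Big(\frac{Br}N\Big)^{dr}\sum_{A\subseteq\{i:\,b_l(i)=b\},\ |A|=r}e^{\xi(A)}\le e^{(\delta+o(1))r}.
\end{equation}
\end{lm}

\begin{proof}
The first property follows from Markov's inequality, since $\E[e^{Q_i}\mathbf 1_{Q_i\le2h}]=O(h^{d/2})$ and whp all $Q_i\le2h$.

Each $b_l(i)$ is uniform and independent of $\xi_i$. Let $g(\xi)$ be one of $1$, $\xi$, $e^{\xi/2}$, $e^{-\xi}$. By \eqref{mgf}, $\E|g(\xi_i)|^{3/2}<\infty$. For independent centered variables $\eta_i$, we have $\E|\sum\eta_i|^{3/2}\le2\sum\E|\eta_i|^{3/2}$ \cite{vbe}. So the sum of $g(\xi_i)$ over a given bin is within $N^{3/4}$ of its mean, except with probability $O(N^{-1/8})$. Take a union bound over the $LB$ bins. Whp each bin has size $N'=(1+o(1))N/B$, and the averages of $\xi_i$, $e^{\xi_i/2}$ and $e^{-\xi_i}$ over it are
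\[
o(1),\qquad(2/\sqrt e)^{d/2}+o(1),\qquad(e/2)^{d/2}+o(1).
\]

Let $a=r/N'=(1+o(1))Br/N$. We use the bound $e_r(y)\le(e\sum_iy_i/r)^r$ for the $r$th elementary symmetric polynomial of positive numbers $y_i$.

If $a\le1/2$, the sum in \eqref{reg} is at most $e_r(e^{\xi/2})^2$. The left side of \eqref{reg} is then at most
\[
e^{o(r)}\big(e^2a^{d-2}(2/\sqrt e)^d\big)^r\le e^{o(r)}(4e^{2-d/2})^r\le e^{o(r)},
\]
because $d\ge7$.

If $a>1/2$, put $\beta=1-a$. Passing to complements, the sum equals $e^{o(r)}e_{N'-r}(e^{-\xi})$. Convexity of $a\log a$ on $[1/2,1]$ gives $a^a\le2^{-\beta}$. With $\kappa=(e/8)^{d/2}$, the left side of \eqref{reg} is therefore at most
\[
e^{o(r)}(e\kappa/\beta)^{\beta N'}\le e^{o(r)+\kappa N'}\le e^{(2\kappa+o(1))r},
\]
where the power is read as $1$ if $\beta=0$. Since $2\kappa=\delta$, the proof is complete.
\end{proof}

\begin{lm}\label{l8}
Let $x$ be regular and $N$ large. If $n\ge N^{1-1/(4L)}$ and $T\le N^{d+1/2}$, then
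\[
\E[X_n\mid x]\le\big(e^{\delta+o(1)}\rho\big)^n .
\]
In all other cases, $\E[X_n\mid x]\le N^{-n/6}$.
\end{lm}

\begin{proof}
By \eqref{square}, $e^{-Q(w)}/V$ is a probability density on $[0,1)\times\R^d$. Under it, $w_1$ is uniform and independent of the differences $w_l-w_1$. So the joint law $\lambda$ of the bins of $w_1,\dots,w_L$ has uniform marginals.

Divide $\R^L$ into grid cubes of side $1/B$. Different shapes with the same sources lie in different cubes. On such a cube, $\sqrt Q$ varies by $O(1/h)$, and hence $Q$ varies by $o(1)$. Comparing each term of $\omega(\mathbf i)$ with the integral over its cube gives
\[
\omega(\mathbf i)\le(1+o(1))\,VB^L\,\lambda\big(b_1(i_1),\dots,b_L(i_L)\big).
\]

Since $|I|<M$, each shape yields at most one admissible candidate. Each regrouping can be numbered in $n!$ ways. Apply Lemma \ref{l5}, sum over the shapes, and then sum over the graphs by Lemma \ref{l6}. A final sum over the bins of the right vertices gives
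\begin{equation}\label{master}
\E[X_n\mid x]\le e^{o(n)}\frac{(VB^L)^n}{n!\,T^n}\sum_{|A|=n}e^{Q(A)}\Lambda(A)\prod_{l,b}\Big(\sqrt{n_{lb}/e}+u\Big)^{2n_{lb}} .
\end{equation}
Here $\Lambda(A)$ is the probability that $n$ independent draws from $\lambda$ produce the counts $(n_{lb})$.

We prove the second claim first. Use $\Lambda(A)\le1$ and $\sum_Ae^{Q(A)}\le(Nh^L)^n/n!$, and bound the product by $(\sqrt n+u)^{2Ln}$. Then
\[
\E[X_n\mid x]^{1/n}\le N^{1+o(1)}\frac{n^L+u^{2L}}{n^2T}
\le N^{o(1)}\Big[\Big(\frac nN\Big)^{L-2}\frac{N^d}T+\frac{Nn^{L/3-2}}{T^{1/3}}\Big].
\]
The second term in brackets is at most $N^{-2/3+o(1)}$. The first is at most $N^{-3/16+o(1)}$ if $n<N^{1-1/(4L)}$, and at most $N^{-1/2}$ if $T>N^{d+1/2}$. This proves the second claim.

Now let $n\ge N^{1-1/(4L)}$ and $T\le N^{d+1/2}$. Then $Bu^2\le N^{1-1/(3L)+o(1)}=o(n)$. Since $\sum_b\sqrt{n_{lb}}\le\sqrt{Bn}$, deleting $u$ from \eqref{master} costs a factor of at most $\exp(2Lu\sqrt{eBn})=e^{o(n)}$. For each $l$, the multinomial formula for the $l$th marginal gives
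\[
\Lambda(A)\le n!\,B^{-n}\prod_b(n_{lb}/e)^{-n_{lb}} .
\]
Insert the geometric mean of these $L$ bounds. By \eqref{red},
\begin{align*}
\E[X_n\mid x]&\le e^{o(n)}\Big(\frac VT\Big)^n\sum_{|A|=n}e^{Q(A)}\prod_{l,b}\Big(\frac{Bn_{lb}}e\Big)^{dn_{lb}/L}\\
&=e^{o(n)}\rho^n\sum_{|A|=n}e^{\xi(A)}\prod_{l,b}\Big(\frac{Bn_{lb}}N\Big)^{dn_{lb}/L}\\
&\le e^{o(n)}\rho^n\,\frac1L\sum_l\sum_{|A|=n}e^{\xi(A)}\prod_b\Big(\frac{Bn_{lb}}N\Big)^{dn_{lb}} .
\end{align*}
For fixed $l$ there are at most $(N+1)^B=e^{o(n)}$ possible vectors $(n_{lb})_b$. For each of them, the sum over $A$ factors over the bins, and \eqref{reg} bounds it by $e^{(\delta+o(1))n}$.
\end{proof}

\begin{thm}\label{t2}
Suppose Assumptions \ref{a1} and \ref{a3} hold and $\limsup D/D^*<e^{-\delta}$. Let $\hat\C$ have least energy among the covers by admissible candidates. Then whp all members of $\hat\C$ are pure, so that the entire correspondence is recovered. If Assumption \ref{a2} also holds, then whp $\hat\C=\C_0$ and reconstruction is perfect.
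\end{thm}

\begin{proof}
Whp the true candidates are admissible, so $\hat\C$ exists. If $T\ge N^{L+1/2}$, the first claim follows from Lemma \ref{l4}. Otherwise, by the same lemma, we may assume that the mixed members of $\hat\C$, if there are any, form a regrouping $\F$ of some set $A$. Replacing $\F$ by $\{z^i:i\in A\}$ gives another cover by admissible candidates. Hence $Q(\F)\le Q(A)$ and $X_{|A|}\ge1$. But for regular $x$, Lemma \ref{l8} gives $\sum_{n\ge1}\E[X_n\mid x]\to0$. So whp there are no mixed members. The second claim follows from Lemma \ref{l1}(a).
\end{proof}

The estimator is summarized in Algorithm 2. Its second step is an $L$-dimensional assignment problem, and we do not claim that it runs in polynomial time.

\begin{algorithm}[h]
\caption{Least-Energy Cover}
\textbf{Input:} The moduli, the noise levels, $D$ and the residue sets.

1. List the admissible candidates as in Algorithm 1.

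2. Select $N$ of them that use each residue once and have least total energy.

\textbf{Output:} Their values.
\end{algorithm}

\section{Impossibility above the Critical Range}

\noindent We now bound the performance of arbitrary estimators. Given the observations, draw a second set of numbers $Y'_i$, together with their errors and orders, independently from the posterior. Jointly with the observations, it has the same law as the true set. Let $\C'$ be its cover, and put $\Omega=|\C'\cap\C_0|/N$.

\begin{lm}\label{l9}
Every estimator has average success rate at most $\sqrt{\E\Omega}+o(1)$.
\end{lm}

\begin{proof}
Call $Y_i$ \emph{crowded} if another true number is within $4h$ of it modulo some $M_l$. The expected number of crowded $Y_i$ is $O(N^2h/q)=o(N)$.

Partition the union of the intervals $[\hat Y_j-h,\hat Y_j+h]$ around the estimates into $N$ sets $U_j$, possibly empty, of diameter at most $2h$. Let $\alpha_j$ be the posterior probability that $U_j$ contains a true number. A set containing two true numbers contains only crowded ones. So the average success rate is at most $N^{-1}\E\sum_j\alpha_j+o(1)$. By the Cauchy--Schwarz inequality, it suffices to show that $\E\sum_j\alpha_j^2\le N\E\Omega+o(N)$.

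The left side is the expected number of sets $U_j$ that contain both a true and a resampled number. Whp all errors in both samples are at most $h$ in absolute value. Suppose this is so, and $U_j$ contains an uncrowded $Y_i$ and a resampled number with candidate $z'$. Then $|z'_l-Y_i|\le3h$ for every $l$. As $Y_i$ is uncrowded, every source of $z'$ is $i$. Thus $z'_l-z^i_l$ is a multiple of $M_l$ of size at most $4h$, and $z'=z^i$. Different sets $U_j$ give different indices $i$, and the claim follows.
\end{proof}

Call a cover \emph{typical} if its members are admissible and its energy is within $N^{2/3}$ of $dN/2$. By Chebyshev's inequality, whp both $\C_0$ and $\C'$ are typical.

\begin{lm}\label{l10}
Whp every typical cover has posterior probability at most $e^{o(N)}\rho^{-N}$.
\end{lm}

\begin{proof}
The $z^i$ are independent, with a common density $f\le e^{-Q}/(DV)$ by \eqref{square}. Put $\mathcal Z=\sum_\C\prod_{z\in\C}f(z)$, summed over all covers. The posterior probability of $\C$ is $\prod_{z\in\C}f(z)/\mathcal Z$.

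The observations lie in $\prod_l[0,M_l)^N$, which has volume $M^N$. There are $(N!)^L$ equally likely orders, and each cover can be numbered in $N!$ ways. So the density of the observations is $(N!)^{-d}\mathcal Z$. With probability at least $1-1/N$, its value at the observed point is at least $M^{-N}/N$. In that case a typical cover has posterior probability at most
\[
N\Big(\frac TV\Big)^Ne^{-dN/2+N^{2/3}}\Big(\frac eN\Big)^{dN}=e^{o(N)}\rho^{-N}.\qedhere
\]
\end{proof}

\begin{thm}\label{t3}
(a) Under Assumption \ref{a1}, if $D/D^*\to\infty$, then the average success rate of every estimator tends to zero.

(b) Under Assumptions \ref{a1}--\ref{a3}, if $D/D^*\to\rho_0\in(1,\infty)$, then the average success rate of every estimator is at most
\[
\sqrt{\frac{\delta}{\delta+\log\rho_0}}+o(1).
\]
In particular, no estimator achieves perfect reconstruction whp.
\end{thm}

\begin{proof}
Fix $\beta\in(0,1)$, and let $C_\beta$ be the number of typical covers with at least $\beta N$ true members. Suppose that, for some constant $c>0$,
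\begin{equation}\label{goal}
C_\beta\le e^{-cN}\rho^N\quad\text{whp}.
\end{equation}
Then Lemma \ref{l10} gives $\Pr(\Omega\ge\beta)\to0$, and Lemma \ref{l9} bounds the average success rate by $\sqrt\beta+o(1)$. To prove \eqref{goal}, note that a cover is determined by those of its members that are not true. Here there are $n\le(1-\beta)N$ of them.

(a) By Lemma \ref{l3} and Markov's inequality, whp $\Sigma:=\Sigma_{\rm pure}+\Sigma_{\rm mix}\le N\rho\log\rho$. The number of sets of $n$ admissible candidates with energy at most $dN$ is then at most
\[
e^{dN}\Sigma^n/n!\le e^{LN}(\rho\log\rho)^n .
\]
Hence $C_\beta\le(N+1)e^{LN}(\rho\log\rho)^{(1-\beta)N}$. Since $\rho\to\infty$, \eqref{goal} holds for every $\beta>0$.

(b) By Lemmas \ref{l1}(a) and \ref{l4}, whp the members of a typical cover that are not true, if there are any, form a regrouping $\F$ of some set $A$. If $\C_0$ is also typical, then $Q(\F)\le Q(A)+2N^{2/3}$. Lemmas \ref{l7} and \ref{l8} and Markov's inequality now give, whp,
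\[
C_\beta\le1+e^{2N^{2/3}}\sum_{1\le n\le(1-\beta)N}X_n\le e^{o(N)}\big(e^\delta\rho_0\big)^{(1-\beta)N}.
\]
So \eqref{goal} holds whenever $(1-\beta)\delta<\beta\log\rho_0$, that is, for every $\beta>\delta/(\delta+\log\rho_0)$.
\end{proof}

Finally, we return to the full range considered in \cite{source,journal}, and restore the units.

\begin{cor}\label{c1}
Let $D=\Gamma M$, and suppose Assumption \ref{a1} holds. If $N\sigma/\Gamma\to0$, the average success rate of Algorithm 1 tends to one. If $N\sigma/\Gamma\to\infty$, that of every estimator tends to zero.
\end{cor}

\begin{proof}
Here $T=1$, so $\rho=\Theta((N\sigma/\Gamma)^d)$. In the first case Assumption \ref{a2} holds by Lemma \ref{l1}(b), and Theorem \ref{t1} applies. In the second case Theorem \ref{t3}(a) applies.
\end{proof}

\section{Conclusion and Prospect}

\noindent The tradeoff among the number of targets, the moduli, the noise and the dynamic range in the statistical RCRT is governed by the single ratio $D/D^*$. At a fixed signal-to-noise ratio, the missing correspondence reduces the range by a factor of order $N^{L-1}$, whereas the deterministic schemes cited above take an $N$th root. Under Assumptions \ref{a1}--\ref{a3}, the critical range is determined to within $5\%$ for $L=8$ and to within $0.01\%$ for $L=20$.

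Several questions remain. For fixed $L$, we have not located the threshold inside the window $[e^{-\delta}D^*,D^*]$. The exponent $12$ in Assumption \ref{a3} comes from Lemma \ref{l6} and has not been optimized. For smaller moduli we obtain only the order of the threshold. Our polynomial-time guarantee requires $D=o(D^*)$, and we do not know how closely an efficient algorithm can approach the constant. Lastly, the results are asymptotic in $N$, and useful bounds for a small number of targets would need a finer analysis.

\end{document}
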